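# What Do Random Neural Networks Cover? Limit Shapes, Smoothness Thresholds and the Calibration of Significance Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based significance tests for neural networks obtain critical values by maximizing a Gaussian process over $m$ random networks, which stand in for a Sobolev ball. We determine which set these networks approximate. We study tanh networks on $[-1,1]^d$, $d\ge2$, with a fixed number $L$ of hidden layers of width $H$, truncated normal parameters and the usual $H^{-1/2}$ scaling. If $m,H\to\infty$ and $\log m/H$ has a finite limit, the sample divided by $\sqrt{2\log m}$ converges to a kernel ball or to an explicit entropy ball. For each integer $r\ge3$, the sample rescaled to unit $L^2$ radius stays bounded in the Sobolev space of order $r$ always if $L=1$, exactly when $(\log m)^{r-3/2}=O(H)$ if $L=2$, and exactly when $(\log m)^{r-1/2}=O(H)$ if $L\ge3$. No choice of $m$, $H$ and scale makes the sample converge to the intended Sobolev ball. In a range that includes $m$ polynomial in $H$, we find the limit law of the simulated statistic and show that it is not a multiple of the intended law.

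## 1 Introduction

Which set of functions does a large sample of untrained neural networks fill out? The critical values of two variable significance tests depend on the answer.

Horel and Giesecke (2020) (henceforward, HG) test a variable through the mean squared partial derivative of a fitted one-layer network. Fallahgoul, Franstianto and Lin (2024) (henceforward, FFL) extend the test to deep networks and apply it to asset returns. Both express the null distribution through the maximizer of a Gaussian process over a Sobolev-type ball $\mathcal F$. To simulate it, both replace $\mathcal F$ with $m$ networks whose parameters are drawn at random.

This step is presented as a numerical approximation. In particular, FFL regard the depth of the sampled networks as a matter of convenience (their footnote 20). We ask: *what does the sample converge to, and how does the answer depend on depth, width and $m$?*

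### 1.1 Primary contributions

We make three contributions, all for the fixed-depth tanh networks of Subsection 2.2.

First, we find the limit shape. When $1\ll\log m\ll H$, it is the unit ball of the infinite-width kernel. When $\log m$ is proportional to $H$, it is the set of functions that the layers can produce with a given budget of relative entropy.

Second, we find the exact order of $\log m$ at which the sample loses smoothness. For an integer Sobolev order $r\ge3$, the thresholds are as follows.

| Hidden layers | The sample, rescaled to unit $L^2$ radius, stays bounded |
|---|---|
| $L=1$ | for every $m$ |
| $L=2$ | if and only if $\log m=O(H^{2/(2r-3)})$ |
| $L\ge3$ | if and only if $\log m=O(H^{2/(2r-1)})$ |

The loss is caused by a single second-layer unit that is close to a step function. A third layer can amplify the step, and further layers do not change the exponent. The same construction shows that every limit shape is either too smooth or too rough to equal $\mathcal F$.

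Third, when $\log m=o(H)$ and the sample stays smooth, we give the limit of the simulated statistic in closed form. Its quantiles grow like $\log m$, and no scaling factor turns its law into the intended one.

### 1.2 Literature review

#### 1.2.1 Contribution to the theory of random networks

A single wide network is approximately a Gaussian process. See Neal (1996), Hanin (2023) for non-Gaussian weights, and Favaro et al. (2025) for rates in function spaces. Goodman (1988) shows that a normalized Gaussian sample fills out the unit ball of its reproducing kernel Hilbert space. Together these results treat the limit $H\to\infty$ followed by $m\to\infty$.

A joint limit requires tail estimates. Macci, Pacchiarotti and Torrisi (2024) prove large and moderate deviation principles for networks with Gaussian weights at finitely many inputs. Andreis, Bassetti and Hirsch (2025) prove a functional principle for their covariance. Our limit shape theorem follows the same layer-by-layer strategy, for non-Gaussian weights, and passes to the sample as in the Erdős–Rényi laws.

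Those principles do not give the Sobolev thresholds, which lie inside the range where the Gaussian picture is still correct in $L^2$. To our knowledge the thresholds are new. The upper bounds use an integration by parts from the theory of composition operators (Bourdaud, 1991).

#### 1.2.2 Contribution to significance testing

We know of no earlier convergence analysis of the discretization in HG and FFL. Other tests avoid it, for example by sample splitting (Dai, Shen and Pan, 2021) or through exact laws for maxima of Gaussian fields (Azaïs, Dalmao and De Castro, 2024). Our results concern the simulation only. We neither use nor assess the limit theorems of HG and FFL for the fitted network.

Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 The setting

### 2.1 Function space and intended distribution

Let $\mathbb X=[-1,1]^d$ with $d\ge2$. Let $P$ have a density on $\mathbb X$ that is bounded away from zero and infinity. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$, and $\operatorname{dist}$ for the corresponding Hausdorff distance.

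Let $\mathcal H^r$ be the $L^2$-Sobolev space of order $r$ on $\mathbb X$, and put $s=\lfloor d/2\rfloor+2\ge3$. Then $\mathcal H^s$ embeds compactly in $C^1$, and $\mathcal H^{s-1}$ embeds in $C^0$. For fixed $B,M>0$, let
$$\mathcal F=\{f:\ \|f\|_{\mathcal H^s}\le B,\ \|f\|\le M\}.$$
Since tanh networks span a dense subspace of $\mathcal H^s$, this is the closure of the set (9) in FFL.

Let $G$ be the centered Gaussian process with covariance $\langle f,f'\rangle$. It is a random element of the dual of $\mathcal H^{s-1}$. Let $h^{(\max)}$ be its maximizer over $\mathcal F$. For a fixed coordinate $j$, the simulation is intended to produce $\mathcal T[h^{(\max)}]$, where
$$\mathcal T[f]=\int(\partial_jf)^2\,dP .$$

### 2.2 Random deep networks

Fix $L\ge1$ and let $\psi=\tanh$. For $1\le i\le H$, put $z_i^l=\psi(y_i^l)$, where
$$y_i^1=b_i^1+\sum_{k\le d}W_{ik}^1x_k,\qquad y_i^l=b_i^l+\frac1{\sqrt H}\sum_{k\le H}W_{ik}^lz_k^{l-1}\quad(2\le l\le L).$$
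The output is
$$f=b+\frac1{\sqrt H}\sum_{i\le H}a_iz_i^L .$$

All parameters are independent. Those of layer $l$ have a centered, symmetrically truncated normal law $\nu_l$ with variance $\sigma_l^2>0$. The output counts as layer $L+1$.

The laws $\nu_l$ do not depend on $H$. FFL specify their sampler at a fixed width, and $H^{-1/2}$ is the standard scaling when the width varies. We do not treat other scalings of the hidden layers.

### 2.3 The discretization

Draw independent networks $f_1,\dots,f_m$, and write
$$\mathcal C=\{f_1,\dots,f_m\},\qquad q=\log m .$$
Given i.i.d. covariates $X_1,\dots,X_n\sim P$, the algorithm draws a centered normal vector whose covariance is the empirical Gram matrix of $\mathcal C$. This vector can be realized as $(G_n(f_k))_{k\le m}$, where
$$G_n(f)=n^{-1/2}\sum_{i\le n}\gamma_if(X_i)$$
and the $\gamma_i$ are independent standard normals. The algorithm selects $\hat h\in\arg\max_{\mathcal C}G_n$ and returns
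$$\mathcal T_n[\hat h]=\frac1n\sum_{i\le n}\big(\partial_j\hat h(X_i)\big)^2 .$$

Positive constants $c,C$ may change from line to line and never depend on $m$, $H$ or $n$.

## 3 Asymptotics for samples of smooth MLPs

### 3.1 The limit shape

For a probability measure $\mu$ on $L^2(P)$, define the operator
$$K_\mu=\int\psi(y)\otimes\psi(y)\,\mu(dy).$$

Given $\boldsymbol\mu=(\mu_1,\dots,\mu_L)$, define reference laws as follows. Let $\pi_1$ be the law of $y_1^1$. For $l\ge2$, let $\pi_l$ be the law of $b+Z$, where $b\sim\nu_l$ and $Z\sim N(0,\sigma_l^2K_{\mu_{l-1}})$ are independent. A unit of the last hidden layer is recorded together with its output weight. Thus $\mu_L$ is a law of pairs $(a,y)$ with $a\in\operatorname{supp}\nu_{L+1}$, and $\pi_L$ is replaced by $\nu_{L+1}\otimes\pi_L$.

Set $I(\boldsymbol\mu)=\sum_{l=1}^L\mathrm{KL}(\mu_l\,|\,\pi_l)$. For $\alpha>0$, define the entropy ball
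$$\mathcal B_\alpha=\Big\{(2\alpha)^{-1/2}\int a\,\psi(y)\,d\mu_L:\ I(\boldsymbol\mu)\le\alpha\Big\}.$$

The function $I$ has a unique zero $\boldsymbol\mu^0$, obtained by taking $\mu_l=\pi_l$ successively. The infinite-width kernel is $K=\sigma_{L+1}^2K_{\mu_L^0}$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, with orthonormal eigenfunctions $\varphi_i$. The kernel ball is
$$\mathcal B_0=\Big\{\sum_i\sqrt{\lambda_i}\,t_i\varphi_i:\ \sum_it_i^2\le1\Big\}.$$

**Theorem 3.1.1. (Limit Shape).** *If $m,H\to\infty$ and $q/H\to\alpha\in[0,\infty)$, then*
$$\operatorname{dist}\big(\mathcal C/\sqrt{2q},\ \mathcal B_\alpha\big)\xrightarrow{p}0 .$$
*Moreover, $\mathcal B_0$ is bounded in every $\mathcal H^r$, and $K$ is injective.*

### 3.2 Smoothness of the sample

We measure roughness by the scale-free ratio
$$\Gamma_r=\frac{\max_k\|f_k\|_{\mathcal H^r}}{\max_k\|f_k\|}.$$

**Theorem 3.2.1. (Sharp Sobolev Threshold).** *Let $r\ge3$ be an integer, and let $m,H\to\infty$. If $L=1$, then $\Gamma_r=O_P(1)$. For $L\ge2$, put*
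$$\kappa_r=\begin{cases}r-3/2,&L=2,\\ r-1/2,&L\ge3.\end{cases}$$
*If $q^{\kappa_r}=O(H)$, then $\Gamma_r=O_P(1)$. If $q^{\kappa_r}/H\to\infty$, then $\Gamma_r\to\infty$ in probability.*

By passing to subsequences, $q^{\kappa_r}=O(H)$ is necessary as well as sufficient. The Monte Carlo design of FFL has $d=8$ and $s=6$. There the thresholds for $\log m$ in $\mathcal H^s$ are $H^{2/9}$ with two hidden layers and $H^{2/11}$ with three or more.

The next theorem places no restriction on $m$ and $H$, and lets the scale depend on the sample.

**Theorem 3.2.2. (The Sample Never Approximates $\mathcal F$).** *For every fixed $L$,*
$$\lim_{\zeta\downarrow0}\ \sup_{m,H\ge1}\ \mathbb P\Big(\inf_{\beta>0}\operatorname{dist}\big(\beta\operatorname{conv}\mathcal C,\ \mathcal F\big)<\zeta\Big)=0 .$$

Since $\mathcal F$ is convex, the same holds with $\mathcal C$ in place of its convex hull.

**Remark 3.2.1.** FFL ask only that each member of $\mathcal F$ be close to some sampled network. This one-sided property is attainable, because $K$ is injective and so a large multiple of $\mathcal B_0$ comes within $\zeta$ of every point of $\mathcal F$. It does not control the maximizer, which may be a network far outside $\mathcal F$.

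### 3.3 The simulated distribution

**Theorem 3.3.1. (Limiting Distribution of the Simulation).** *Let $m,H,n\to\infty$ and $q/H\to\alpha<\infty$. If $L\ge2$, assume also that $q^{\kappa_s}=O(H)$, so that $\alpha=0$. Then, conditionally on almost every covariate sequence,*
$$\frac{\mathcal T_n[\hat h]}{2\log m}\xrightarrow{d}\mathcal T[h_\alpha],\qquad h_\alpha=\arg\max_{\mathcal B_\alpha}G .$$
*In particular, with the independent standard normals $\xi_i=G(\varphi_i)$,*
$$\mathcal T[h_0]=\frac{\big\|\sum_i\lambda_i\xi_i\,\partial_j\varphi_i\big\|^2}{\sum_i\lambda_i\xi_i^2}. \tag{1}$$

The $\varphi_i$ are complete, so (1) is positive almost surely. When $\alpha=0$, every fixed quantile of the simulation therefore has exact order $\log m$.

FFL rescale the statistics of each empirical model by a common factor. No such factor reconciles (1) with the intended law.

**Theorem 3.3.2. (The Two Laws Differ).** *For no $L\ge1$ and no $B,M,\beta>0$ does $\beta\,\mathcal T[h_0]$ have the same law as $\mathcal T[h^{(\max)}]$.*

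## 4 Conclusion

For the networks studied here, the sample has a limit shape determined by its architecture and by $\log m/H$. That shape is never the Sobolev ball that the sample is meant to replace. Its smoothness distinguishes one, two, and three or more hidden layers.

Two questions remain open. For $L\ge2$ beyond the Sobolev threshold, we have not determined the limit law of $\mathcal T_n[\hat h]$, since convergence of the sample in $L^2$ controls neither $G$ nor $\mathcal T$. We have also not treated depths that grow with the width.

## A Proof of Theorem 3.1.1

### A.1 Two elementary lemmas

**Lemma A.1.** *Let $\|\cdot\|_E$ be a Hilbert norm, or a finite sum of $L^p$ norms of derivatives with exponents $2\le p<\infty$. Let $W_i$ be independent, centered and uniformly bounded, and let $v_i$ be deterministic. For $t\ge1$,*
$$\mathbb P\Big(\big\|\textstyle\sum_iW_iv_i\big\|_E^2>Ct\sum_i\|v_i\|_E^2\Big)\le e^{-t}.$$

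*Proof.* The mean of the norm is at most $C(\sum_i\|v_i\|_E^2)^{1/2}$. This follows from orthogonality for a Hilbert norm, and from the Marcinkiewicz–Zygmund and Minkowski inequalities for $L^p$. Now apply the bounded differences inequality. ∎

Condition on the hidden layers and take $t=2q$. Since also $|f|\le C\sqrt H$, with probability tending to one,
$$\max_k\|f_k\|\le C\sqrt{q\wedge H}. \tag{A.1}$$
For $L=1$ the same bound holds in every $\mathcal H^r$, because first-layer units are uniformly bounded there.

**Lemma A.2.** *Suppose a sequence of random elements of a Polish space satisfies a large deviation principle (LDP) with speed $q=\log m\to\infty$ and good rate $\mathcal I$. Suppose $\{\mathcal I<1\}$ is dense in $\{\mathcal I\le1\}$. Then a sample of $m$ independent copies converges in probability to $\{\mathcal I\le1\}$ in Hausdorff distance.*

*Proof.* Outside an open neighborhood of $\{\mathcal I\le1\}$, the infimum of $\mathcal I$ exceeds one. By a union bound, no sample point falls there with probability tending to one. Conversely, cover $\{\mathcal I\le1\}$ by finitely many small open balls centered in $\{\mathcal I<1\}$. Each eventually has probability at least $m^{-1+\eta}$ for some $\eta>0$. Each therefore contains a sample point with probability tending to one. ∎

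### A.2 Large deviations for the layers

Let $\hat\mu_l$ be the empirical measure of the $y_i^l$ in one network, with the $a_i$ attached when $l=L$.

The map $y\mapsto\psi(y)\otimes\psi(y)$ is bounded and continuous in trace norm. Hence weak convergence of $\mu$ implies trace-norm convergence of $K_\mu$, and $\pi_l$ depends continuously on $\mu_{l-1}$.

Given the earlier layers, the units of layer $l$ are i.i.d., with a law determined by $H$ and $\hat\mu_{l-1}$. Along any deterministic sequence $\hat\mu_{l-1}\to\mu_{l-1}$, this law converges to $\pi_l$. Indeed, the summands in $y_i^l$ are $O(H^{-1/2})$, so Lindeberg's theorem gives finite-dimensional convergence. Trace-norm convergence gives tightness. At measures that are not empirical measures of $H$ points, define the conditional law to be $\pi_l$ itself.

The function $I$ is lower semicontinuous. Its level sets are compact by induction over the layers, since measures with bounded entropy relative to a tight family are tight.

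Now apply the theorems of Baxter–Jain and Chaganty (see Additional Theorems) one layer at a time. They show that $(\hat\mu_1,\dots,\hat\mu_L)$ satisfies the LDP with speed $H$ and good rate $I$.

### A.3 The case $\alpha>0$

Suppose $0<I(\boldsymbol\mu)\le\alpha$, and let $l$ be the last layer with nonzero entropy. Replace $\mu_l$ by $(1-\epsilon)\mu_l+\epsilon\pi_l$, and replace each later measure by its new reference law. By convexity of entropy this strictly lowers $I$. The new measures converge to $\boldsymbol\mu$ as $\epsilon\to0$.

Thus Lemma A.2 applies with rate $I/\alpha$. Finally,
$$f/\sqrt H=\int a\psi(y)\,d\hat\mu_L+O(H^{-1/2}),$$
and the integral is continuous in $\hat\mu_L$. This proves the claim.

### A.4 The case $\alpha=0$

Put $\hat K=\sigma_{L+1}^2K_{\hat\mu_L}$. Since $I$ is good and has a unique zero, $\mathbb P(\|\hat K-K\|_{\rm tr}>\epsilon)\le e^{-c_\epsilon H}$ for large $H$. As $q=o(H)$, there are $\epsilon_H\to0$ with
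$$m\,\mathbb P(\|\hat K-K\|_{\rm tr}>\epsilon_H)\to0 .$$
We may therefore condition each network on $\|\hat K-K\|_{\rm tr}\le\epsilon_H$. This does not affect its output weights.

We have $\log\mathbb Ee^{ta_i}\sim\sigma_{L+1}^2t^2/2$ as $t\to0$. Using this with $t=O(\sqrt{q/H})$ gives, for each $v\in L^2(P)$,
$$q^{-1}\log\mathbb E\exp\big(q\langle v,f/\sqrt{2q}\rangle\big)\to\langle v,Kv\rangle/4 .$$

Let $\Pi$ project onto the span of $\varphi_1,\dots,\varphi_N$. By the Gärtner–Ellis theorem, $\Pi f/\sqrt{2q}$ satisfies the LDP with speed $q$ and rate $\sum_{i\le N}\langle\cdot,\varphi_i\rangle^2/\lambda_i$. Lemma A.2 gives $\Pi\mathcal C/\sqrt{2q}\to\Pi\mathcal B_0$.

By Lemma A.1, with probability tending to one,
$$\max_k\frac{\|(1-\Pi)f_k\|^2}{2q}\le C\sum_{i>N}\lambda_i+o(1).$$
Letting $N\to\infty$ proves the claim.

### A.5 Properties of the kernel

For an integer $u\ge s$, the space $\mathcal H^u$ is an algebra, and the chain rule gives
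$$\begin{aligned}\|\psi(y)\|_{\mathcal H^u}&\le C(1+\|y\|_{\mathcal H^u})^u,\\ \|\psi(y)-\psi(y')\|_{\mathcal H^u}&\le C(1+\|y\|_{\mathcal H^u}+\|y'\|_{\mathcal H^u})^u\,\|y-y'\|_{\mathcal H^u}.\end{aligned} \tag{A.2}$$

If $\int\|\psi(y)\|_{\mathcal H^u}^2\,d\mu_{l-1}^0<\infty$, then the Gaussian element defining $\mu_l^0$ lies in $\mathcal H^u$ and has all moments there. By (A.2) and induction, this integral is finite in every layer. Each member of $\mathcal B_0$ has the form $\sigma_{L+1}\int\varrho(y)\psi(y)\,d\mu_L^0$ with $\int\varrho^2d\mu_L^0\le1$. Hence $\mathcal B_0$ is bounded in $\mathcal H^u$.

Suppose $Kv=0$. Then $\langle v,\psi(y)\rangle=0$ throughout the support of $\mu_L^0$. For $L\ge2$, that support contains $t\psi(y')$ for every real $t$ and every $y'\in\operatorname{supp}\mu_{L-1}^0$. Differentiating at $t=0$ moves the identity down one layer.

We arrive at $\langle v,\psi(w\cdot x+b)\rangle=0$ for all small $(w,b)$. Differentiating in $w$ at zero shows that $v$ is orthogonal to every polynomial. Thus $v=0$. ∎

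We record one consequence. For small $\epsilon$, the density $1+\epsilon a\langle v,\psi(y)\rangle$ with respect to $\mu_L^0$ produces the function $\epsilon Kv$. So no $\mathcal B_\alpha$ equals $\{0\}$. Keeping at most $e^H$ networks and applying the theorem along subsequences, we get
$$\frac{\sqrt{q\wedge H}}{\max_k\|f_k\|}=O_P(1)\qquad(m,H\to\infty). \tag{A.3}$$

## B Proof of Theorem 3.2.1

The case $L=1$ follows from (A.3) and the sentence after (A.1). Assume $L\ge2$.

### B.1 Step I: A composition inequality

The norm
$$\|y\|_*=\|y\|_{L^2}+\sum_{1\le|\vec k|\le r}\|\partial^{\vec k}y\|_{L^{2r/|\vec k|}}$$
dominates the $\mathcal H^r$ norm up to a constant, and Lemma A.1 applies to it. We claim that, for smooth $y$,
$$\|\psi(y)\|_*\le C(1+\|y\|_*)^{r-1/2}. \tag{B.1}$$

A derivative of $\psi(y)$ of order $k$ is a sum of terms of the form $\psi^{(e)}(y)$ times $e$ derivatives of $y$ of total order $k$. By Hölder's inequality, such a term has $L^{2r/k}$ norm at most $C\|y\|_*^e$. Only the case $e=k=r$ needs improvement, and it suffices to treat $\psi^{(r)}(y)(\partial_iy)^r$.

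The function $U(t)=\int_0^t(\psi^{(r)})^2$ is bounded. On each segment in direction $i$,
$$\int\psi^{(r)}(y)^2(y')^{2r}=\big[U(y)(y')^{2r-1}\big]-(2r-1)\int U(y)(y')^{2r-2}y''.$$
Both terms are bounded by $C\int(|y'|^{2r-1}+|y'|^{2r-2}|y''|)$, the boundary term by the fundamental theorem of calculus. Integrating over the other coordinates and using Hölder's inequality gives
$$C\big(\|\partial_iy\|_{L^{2r}}^{2r-1}+\|\partial_iy\|_{L^{2r}}^{2r-2}\|\partial_i^2y\|_{L^r}\big)\le C\|y\|_*^{2r-1}.$$
This proves (B.1).

### B.2 Step II: Upper bounds

Assume $q^{\kappa_r}=O(H)$. By (A.3), it suffices to show that $\|f\|_*\le C\sqrt q$ outside an event of probability $Ce^{-2q}$. Each probabilistic bound in this step holds outside such an event.

Let $S_l=H^{-1}\sum_i\|z_i^l\|_*^2$, so that $S_1\le C$. Condition on earlier layers for which $S_{l-1}\le C$. By Lemma A.1, the variables $V_i=1+\|y_i^l\|_*$ are independent and stochastically dominated by $C(1+|\gamma_i|)$, with $\gamma_i$ standard normal.

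*Case $L\ge3$.* The $\ell^{2r-1}$ norm is 1-Lipschitz on Euclidean space. Gaussian concentration therefore gives
$$\sum_iV_i^{2r-1}\le C(H+q^{r-1/2})\le CH.$$
By (B.1), $S_l\le C$. Induction yields $S_L\le C$, and Lemma A.1 for the output layer gives $\|f\|_*\le C\sqrt q$.

*Case $L=2$.* Call a unit large if $V_i>\theta=C'\sqrt{\log H}$. For small $c$ and large $C'$,
$$\mathbb E\exp(cV_i^2\mathbf 1_{V_i>\theta})\le1+1/H .$$
Hence $\sum_{\rm large}V_i^2\le Cq$. The output weights are bounded and $r-1/2\ge2$, so the large units contribute at most
$$CH^{-1/2}\sum_{\rm large}V_i^{r-1/2}\le CH^{-1/2}q^{(2r-1)/4}=C\sqrt q\,\big(q^{r-3/2}/H\big)^{1/2}\le C\sqrt q .$$
For the other units, Bernstein's inequality gives $\sum V_i^{2r-1}\le C(H+\theta^{2r-1}q)$. This is $O(H)$ because $q=O(H^{2/3})$. By (B.1) and Lemma A.1, these units also contribute at most $C\sqrt q$.

### B.3 Step III: Producing a step

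Let $\Delta_\delta f(x)=f(x+\delta\mathbf e_1)-f(x)$. Let $\omega_\delta(f)$ be the Lebesgue $L^2$ norm of $\Delta_\delta^rf$ on the set where it is defined. Then
$$\omega_\delta(f)\le\delta^r\|f\|_{\mathcal H^r},\qquad\omega_\delta(f)\le C\|f\|. \tag{B.2}$$

**Lemma B.1.** *There are constants $c_1,C_1,\tau>0$ with the following property. Let $J\ge1$ be an integer, and suppose that $R\ge C_1$, $JR^2\le c_1t$ and $t\le H$. Put $\delta=\tau/R$ and*
$$\rho=\begin{cases}J/\sqrt H,&L=2,\\ \sqrt{tJ/H},&L\ge3.\end{cases}$$
*Then*
$$\mathbb P\big(\omega_\delta(f)\ge c\rho\,\delta^{1/2}-C\sqrt t\,\delta^r\big)\ge e^{-t/2}.$$

*Proof.* We use two facts about changes of measure. First, for small $|\theta|$, the density $1+\theta w/\sigma_l^2$ gives $\nu_l$ the mean $\theta$, at relative entropy at most $\theta^2/\sigma_l^2$. Second, the entropy inequality gives
$$\tilde{\mathbb P}(E)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(E)\ge\tfrac14\exp\big(-2\,\mathrm{KL}(\tilde{\mathbb P}\,|\,\mathbb P)\big). \tag{B.3}$$

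*Steep units.* Put
$$g=\mathbb E[W_{11}^1z_1^1],\qquad\hat g=H^{-1}\sum_kW_{k1}^1z_k^1 .$$
By symmetry, $g=0$ on $\{x_1=0\}$. Also $\partial_1g=\mathbb E[(W_{11}^1)^2\psi'(y_1^1)]\ge c$. A variance bound in $\mathcal H^s$ shows that the event $E_1=\{\|\hat g-g\|_\infty\le CH^{-1/2}\}$ has probability at least $1/2$.

Fix a first layer in $E_1$ and an index $i$. Give $W_{ik}^2$ the mean $RW_{k1}^1/\sqrt H$ for every $k$. This is possible because $R^2\le c_1H$, and it costs entropy at most $CR^2$. The function $y_i^2$ then has mean $R\hat g$ and bounded variance in $\mathcal H^s$. By (B.3), under the original law,
$$\mathbb P\big(\|y_i^2-Rg\|_\infty\le C_0\ \big|\ \text{first layer}\big)\ge e^{-CR^2}. \tag{B.4}$$
On the event in (B.4),
$$|z_i^2(x)-\operatorname{sign}x_1|\le\eta:=Ce^{-c\tau}\qquad\text{whenever }|x_1|\ge\delta/3. \tag{B.5}$$

*A tilted network.* Let $f^\pm$ and $z_i^{l,\pm}$ be obtained by replacing $z_1^2,\dots,z_J^2$ with the constant $\pm1$. Put $D=f^+-f^-$ and $D_i^l=z_i^{l,+}-z_i^{l,-}$. Define $\tilde{\mathbb P}$ successively as follows.

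- Condition the first layer on $E_1$.
- Condition each second-layer unit $i\le J$ on the event in (B.4).
- Draw the other hidden parameters and the output bias from their original laws.
- If $L=2$, condition on $a_i\ge\sigma_3$ for $i\le J$. If $L\ge3$, give every $a_i$ the mean $c_2\sqrt{t/H}\,\operatorname{sign}D_i^L(0)$.

By the chain rule, $\mathrm{KL}(\tilde{\mathbb P}\,|\,\mathbb P)\le CJR^2+Cc_2^2t$. This is at most $t/8$ for small $c_1,c_2$.

Let $\Sigma=\{x:-2\delta/3\le x_1\le-\delta/3\}$. If $x\in\Sigma$, then the points $x+k\delta\mathbf e_1$ with $k\ge1$ have first coordinate at least $\delta/3$. On $\Sigma$,
$$\Delta_\delta^rf=\Delta_\delta^rf^+-(-1)^rD+\mathcal E, \tag{B.6}$$
where $\mathcal E(x)$ is a fixed linear combination of $(f-f^-)(x)$ and the values $(f-f^+)(x+k\delta\mathbf e_1)$, $1\le k\le r$.

We show that the following hold together with $\tilde{\mathbb P}$-probability at least $1/2$, once $C_1$ is large. The constants do not depend on $\tau$.

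- (a) $\|f^+\|_{\mathcal H^r}\le C\sqrt t$.
- (b) $D\ge c\rho$ on a cube of fixed size centered at the origin.
- (c) $\|\mathcal E\|_{L^2(\Sigma)}\le C\eta\rho\,\delta^{1/2}$.

*Two hidden layers.* The constant units contribute at most $CJ/\sqrt H\le C\sqrt t$ to (a). The remaining sum has bounded second moment in $\mathcal H^r$ by Lemma A.1 and (B.1). Claim (b) holds because $D=2H^{-1/2}\sum_{i\le J}a_i$. Claim (c) follows from (B.5).

*Three or more hidden layers.* Put $\epsilon^2=J/H$, so that $\rho=\epsilon\sqrt t$, and let $u=\max(r,s)$. Below, $O_P$ refers to $\tilde{\mathbb P}$ and is uniform in the admissible parameters.

We have $D_i^2=2$ for $i\le J$ and $D_i^2=0$ otherwise. Apply Lemma A.1, (A.2) and Markov's inequality conditionally, one layer at a time. For $2\le l\le L$ this gives
$$\frac1H\sum_i\|z_i^{l,\pm}\|_{\mathcal H^u}^2=O_P(1),\qquad\frac1H\sum_i\|D_i^l\|_{\mathcal H^u}^2=O_P(\epsilon^2). \tag{B.7}$$
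Since $\psi$ is 1-Lipschitz and the later hidden weights are centered, (B.5) also gives
$$\tilde{\mathbb E}\,\frac1H\sum_i\big(z_i^l(x)-z_i^{l,\pm}(x)\big)^2\le C\eta^2\epsilon^2\qquad\text{if }\pm x_1\ge\delta/3. \tag{B.8}$$

We next show that the difference spreads over many units. Suppose $l\ge3$ and $H^{-1}\sum_iD_i^{l-1}(0)^2\ge c\epsilon^2$, as holds for $l=3$. By the Paley–Zygmund inequality, the two preactivations of a unit of layer $l$ differ at the origin by at least $c\epsilon$, with conditional probability at least some $p_0>0$. By Chebyshev's inequality, both lie in a fixed interval with probability at least $1-p_0/2$. On that interval $\psi'$ is bounded below.

The units are conditionally independent. So, with probability at least $1-e^{-cH}$, at least $cH$ of them satisfy $|D_i^l(0)|\ge c\epsilon$. By induction, with probability at least $1-Ce^{-cH}$,
$$\frac1H\sum_i|D_i^L(0)|\ge c\epsilon. \tag{B.9}$$

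For Hilbert-space elements $v_i$ determined by the hidden layers, the tilted output weights satisfy
$$\tilde{\mathbb E}\Big[\big\|H^{-1/2}\textstyle\sum_ia_iv_i\big\|^2\ \Big|\ \text{hidden layers}\Big]\le\dfrac{Ct}H\sum_i\|v_i\|^2 .$$
Together with (B.7) and (B.8), this gives (a), (c) and $\|D\|_{\mathcal H^u}=O_P(\rho)$.

By (B.9), the conditional mean of $D(0)$ is at least $c\rho$. Its conditional variance is $O_P(\epsilon^2)=O_P(\rho^2/t)$. Since $H\ge t\ge C_1^2/c_1$ is large, $D(0)\ge c\rho$ with probability close to one. The embedding $\mathcal H^u\subset C^1$ now gives (b).

*Conclusion.* By (B.2), (B.6) and (a)–(c), for small $\delta$,
$$\omega_\delta(f)\ge(c-C\eta)\rho\,\delta^{1/2}-C\sqrt t\,\delta^r .$$
Choose $\tau$ so that $C\eta\le c/2$. Then choose $C_1$ so that $\delta$ is small and $t$ is large. By (B.3), the event has $\mathbb P$-probability at least $e^{-t/4}/4\ge e^{-t/2}$. ∎

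### B.4 Step IV: Lower bounds

Suppose $q^{\kappa_r}/H\to\infty$, and put $t=q\wedge H$. Since $\kappa_r>1$, also $t^{\kappa_r}/H\to\infty$.

Apply Lemma B.1 with $J=1$ and $R=\sqrt{c_1t}$. As $m\ge e^t$, some sampled network realizes its event with probability tending to one. By (B.2), this network satisfies
$$\|f_k\|_{\mathcal H^r}\ge c\rho\,t^{(2r-1)/4}-C\sqrt t=\sqrt t\,\Big(c\sqrt{t^{\kappa_r}/H}-C\Big).$$
Together with (A.1), this gives $\Gamma_r\to\infty$ in probability. ∎

## C Proof of Theorem 3.2.2

Suppose the theorem fails. Then there are $p_0>0$ and a sequence $(m,H,\zeta)$ with $\zeta\to0$ along which, with probability at least $p_0$, some $\beta>0$ satisfies
$$\operatorname{dist}(\beta\operatorname{conv}\mathcal C,\ \mathcal F)<\zeta. \tag{C.1}$$
Necessarily $m\to\infty$, because all Kolmogorov widths of $\mathcal F$ are positive. After passing to a subsequence, one of the following cases applies.

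*The smooth case: $H$ is constant, or $L=1$, or $q/H\to0$.* The set $\operatorname{conv}\mathcal C/\sqrt{q\wedge H}$ lies within $o_P(1)$ of a fixed ball of $\mathcal H^{s+1}$, and its $L^2$ radius is bounded away from zero in probability. For constant $H$, this holds because the parameters lie in a compact set and $m\to\infty$. For $H\to\infty$, it follows from (A.3) together with Theorem 3.1.1 or the sentence after (A.1).

Hence, with probability at least $p_0/2$, (C.1) holds with $\beta\sqrt{q\wedge H}\le C$. Sobolev balls are closed in $L^2$, so $\mathcal F\subset\mathcal H^{s+1}$. This is false, because $\mathcal F$ contains a ball of $\mathcal H^s$.

*The rough case: $L\ge2$, $H\to\infty$ and $q\ge\alpha H$ for some $\alpha\in(0,1]$.* Fix $R\ge C_1$. Apply Lemma B.1 with $r=s$, $t=\alpha H$ and $J=\lfloor c_1t/R^2\rfloor$. At every depth $\rho\ge J/\sqrt H$. Thus, with probability tending to one, some network satisfies
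$$\omega_\delta(f_k)\ge\sqrt H\,\big(c_\alpha R^{-5/2}-CR^{-s}\big).$$

Since all networks are bounded by $C\sqrt H$, (C.1) forces $\beta\ge c/\sqrt H$. By (B.2), it also forces $\beta\,\omega_\delta(f_k)\le CR^{-s}+C\zeta$. Letting $\zeta\to0$ gives $R^{-5/2}\le C_\alpha R^{-s}$ for every $R\ge C_1$. This contradicts $s\ge3$. ∎

## D Proof of Theorem 3.3.1

Point evaluations are uniformly bounded in the Hilbert space $(\mathcal H^{s-1})^*$. By the strong law of large numbers, the conditional covariance of $G_n$ converges to that of $G$ in trace norm, almost surely. Hence $G_n\to G$ in law in this space.

Balls of $\mathcal H^s$ are compact in $C^1$. So, almost surely, $\mathcal T_n\to\mathcal T$ uniformly on each of them. Fix a covariate sequence with both properties.

By Theorem 3.2.1 and (A.1), the set $\mathcal C/\sqrt{2q}$ has $\mathcal H^s$ radius $O_P(1)$. Its $L^2$ limit $\mathcal B_\alpha$ is therefore bounded in $\mathcal H^s$. By interpolation, the Hausdorff convergence in Theorem 3.1.1 also holds in $\mathcal H^{s-1}$.

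By the Kim–Pollard lemma, $G$ has a unique maximizer on $\mathcal B_\alpha$ almost surely. Pass to a Skorokhod representation in which both $G_n$ and the rescaled sample converge almost surely. Every subsequence of $\hat h/\sqrt{2q}$ then has a limit point in $\mathcal H^{s-1}$, and each limit point maximizes $G$ over $\mathcal B_\alpha$. Thus $\hat h/\sqrt{2q}\to h_\alpha$ in law.

The stated convergence follows from the continuity of $\mathcal T$ on $\mathcal H^{s-1}$ and the uniform convergence of $\mathcal T_n$. Finally, the Cauchy–Schwarz inequality gives
$$h_0=\frac{\sum_i\lambda_i\xi_i\varphi_i}{(\sum_i\lambda_i\xi_i^2)^{1/2}},$$
which proves (1). ∎

## E Proof of Theorem 3.3.2

We compare the probabilities of very small values.

### E.1 The intended law

Write $h=h^{(\max)}$, and let $\|G\|_{-s}$ be the norm of $G$ in $(\mathcal H^s)^*$. The origin is interior to $\mathcal F$ in $\mathcal H^s$. So there are Lagrange multipliers $\theta_1,\theta_2\ge0$ with
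$$G(v)=\theta_1\langle h,v\rangle_{\mathcal H^s}+\theta_2\langle h,v\rangle\qquad(v\in\mathcal H^s).$$
Complementary slackness gives $\theta_1B^2+\theta_2M^2=G(h)\le B\|G\|_{-s}$.

Take $N^d$ disjointly supported translates of a smooth bump of width of order $1/N$, all inside $\mathbb X$. Let $w$ range over their span. The functions $v=\partial_jw$ form a space of dimension $N^d$. Integration by parts gives
$$|\langle h,v\rangle_{\mathcal H^s}|\le C\|\partial_jh\|\,\|w\|_{\mathcal H^{2s}}\le C\sqrt{\mathcal T[h]}\,N^{2s}\|v\| .$$

Choose $N=\lfloor\epsilon^{-1/(4s)}\rfloor$. On the event $\{\mathcal T[h]\le\epsilon\}$, we then have $|G(v)|\le C\|G\|_{-s}\|v\|$ for every $v$ in this space. The supremum of $G(v)^2/\|v\|^2$ over the space is chi-squared with $N^d$ degrees of freedom, while $\|G\|_{-s}$ has Gaussian tails. Therefore, for small $\epsilon$,
$$\mathbb P(\mathcal T[h^{(\max)}]\le\epsilon)\le\mathbb P(\chi^2_{N^d}\le N^d/2)+\mathbb P(\|G\|_{-s}^2\ge cN^d)\le C\exp\big(-c\,\epsilon^{-d/(4s)}\big). \tag{E.1}$$

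### E.2 The simulated law

By Theorem 3.1.1, every $\lambda_N$ is positive. The numbers $\sqrt{\lambda_N}$ are the Kolmogorov widths of $\mathcal B_0$, which is bounded in every Sobolev space. They therefore decay faster than every power of $N$.

Consider the event that $|\xi_N|\ge1$ and $|\xi_i|\le\lambda_N$ for all $i<N$. For large $N$, it has probability at least $(c\lambda_N)^N$. On this event,
$$\|h_0\|^2=\frac{\sum_i\lambda_i^2\xi_i^2}{\sum_i\lambda_i\xi_i^2}\le\lambda_N+\lambda_N\sum_{i<N}\lambda_i^2\le C\lambda_N .$$
By interpolation,
$$\mathcal T[h_0]\le C\|h_0\|\,\|h_0\|_{\mathcal H^2}\le C\sqrt{\lambda_N}=:\epsilon_N .$$
For every $\eta>0$ and all large $N$, it follows that
$$\mathbb P(\mathcal T[h_0]\le\epsilon_N)\ge(c\lambda_N)^N\ge\exp(-\epsilon_N^{-\eta}).$$
If the two laws agreed, this would contradict (E.1) at $\epsilon=\beta\epsilon_N$ for any $\eta<d/(4s)$. ∎

## Additional Theorems

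**Baxter and Jain (1988).** Suppose that $\pi_H\to\pi$ weakly on a Polish space. The empirical measure of $H$ independent draws from $\pi_H$ satisfies the LDP in the weak topology, with speed $H$ and good rate $\mathrm{KL}(\cdot\,|\,\pi)$.

**Chaganty (1997), Theorem 2.3.** Let $U_H$ and $V_H$ take values in Polish spaces, and let $U_H$ satisfy the LDP with good rate $I_1$. Suppose that, whenever $u_H\to u$, the conditional laws of $V_H$ given $U_H=u_H$ satisfy the LDP at the same speed with good rate $I_2(u,\cdot)$. Suppose also that $I_2$ is jointly lower semicontinuous and that $I_1+I_2$ has compact level sets. Then $(U_H,V_H)$ satisfies the LDP with rate $I_1+I_2$.

**Kim and Pollard (1990), Lemma 2.6.** Let a Gaussian process on a $\sigma$-compact metric space have continuous paths, and suppose that its increment between any two distinct points has positive variance. Then almost surely it does not attain its supremum at two distinct points.
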